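\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[top=2.5cm, bottom=2.2cm, left=2.8cm, right=3cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\bM}{\mathbf M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{What does the convexified Gilbert-mailing problem compute?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center} Abstract \end{center}
We study Wolansky's convexification of the Gilbert-mailing problem with exponent $\sigma=1/p$. Every minimizer is the sum of a measure on a finite straight graph, whose vertices are terminals, and a measure of dimension at least two. The convexification is exact if and only if some minimizer is supported in a forest. The second part can be nonzero for three terminals, and minimizers need not be unique. Nevertheless, for $N$ source-target pairs, every minimizer yields a network which is optimal up to a factor $C_d(\log 2N)^{1-\sigma}$. The exponent $1-\sigma$ in the comparison of the two problems is sharp for every $p$.

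\section{Introduction}
In the Monge-Kantorovich problem each particle pays for its own trip, and the cost is linear in the transport plan. In branched transport, particles which travel together share the expense. Gilbert \cite{Gil} modelled this by charging $w^\sigma$ per unit length for an edge which carries a flux $w$, where $0<\sigma<1$. Continuous versions were developed in \cite{Xia,BCM}. When the destination of each particle is prescribed one speaks of the \emph{mailing problem}. These problems are not convex.

One approach to convexity treats the particles as different materials and minimizes the mass of a vector valued current \cite{MM,MMT,LSW}. A related relaxation is studied in \cite{BOO,BO}. It is exact when an optimal network can be calibrated, and it is not exact for the Steiner problem on a regular pentagon \cite[Example 2.2]{BO}. In combinatorial optimization the mailing problem is called uniform buy-at-bulk network design. The general method there, based on random tree metrics, loses a factor logarithmic in the size of the problem \cite{AA,FRT}.

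Another approach is due to Wolansky \cite{W}. He introduced a convex functional $H_p$ on probability measures, $p=1/\sigma$, built from the conditional Wasserstein metric. His main theorem makes three assertions: the minimizer of $H_p$ is unique; it is supported in a finite graph; and if this graph is a tree, then it solves the mailing problem. The first two are not proved there, and the revised version \cite{W'} records the second as an open expectation. The theorem gives no network when the support is not a tree.

We correct the first two assertions and strengthen the third.
\begin{itemize}
\item The part of any minimizer which has dimension less than two is a finite straight graph on the terminals. In the plane the remainder is absolutely continuous (Theorem \ref{structure}).
\item The tree criterion, extended to forests, is necessary as well as sufficient for exactness (Theorem \ref{exact}).
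\item The finite graph assertion fails for every $p$ and every dimension $d\ge2$. Uniqueness fails for $p\ge5$, $d\ge6$ (Theorem \ref{examples}).
\item The tree hypothesis can be dropped at the price of a factor $C_d(\log 2N)^{1-\sigma}$, where $N$ is the number of pairs. This order is sharp for $p\le2$, and sharp up to $(\log\log N)^{1-\sigma}$ for $p>2$ (Theorem \ref{gap}).
\end{itemize}
Besides standard measure theory \cite{Mat}, the proofs use a theorem of Smirnov and a theorem of De Philippis and Rindler. Both are stated where they are needed.

\section{Formulation of the mailing problem}
Throughout, $d\ge2$, $1<p<\infty$, $q=p/(p-1)$ and $\sigma=1/p$. A \emph{plan} $\pi$ is a list of $N$ pairs $(x_i,y_i)$ of points of $\R^d$, $x_i\ne y_i$, with weights $\pi_i>0$. These points are the \emph{terminals}, and $X$ is the set of terminals. We do not normalize the total weight: multiplying $\pi$ by $\lambda$ multiplies both optimal values below by $\lambda^\sigma$.

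A \emph{network} is a finite graph $\Gamma$ embedded in $\R^d$ with straight edges, together with a simple path $o_i$ from $x_i$ to $y_i$ for each $i$, called its \emph{orbit}. The load of an edge is $w(e)=\sum_{i:\,e\in o_i}\pi_i$.

\begin{problem}\label{P1}
Minimize $G(\Gamma)=\sum_{e}w(e)^\sigma|e|$ over all networks. The infimum is denoted by $\cG=\cG(\pi)$.
\end{problem}

\begin{remark}\label{merge}
As in \cite{Gil,W'} we allow cycles, while \cite{W} admits only trees. Since $w^\sigma$ is increasing and subadditive, merging overlapping edges and erasing loops from orbits never increases the cost.
\end{remark}

Our lower bounds for $\cG$ use the familiar expansion of a concave cost in the functions $\min(w,t)$ (see e.g.\ \cite{GP}).

\begin{lemma}\label{balls}
Let $s_1,\dots,s_K$ be a positive geometric sequence of ratio $2$ or $1/2$. Suppose that for each $k$ there are $n_k$ disjoint open balls $B(z,r_k)$, each with the following property: the pairs with one end in $B(z,r_k/2)$ and the other outside $B(z,r_k)$ have total weight at least $s_k^p$. Then $\cG\ge c_p\sum_k n_kr_ks_k$.
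\end{lemma}
\begin{proof}
Fix a network and one of the balls. Reduce the weights of the pairs in question so that they sum to $s_k^p$. They then put a load at most $\min(w(e),s_k^p)$ on each edge $e$, and each of their orbits has length at least $r_k/2$ in the ball. Summing over the balls of level $k$ gives
$$\sum_e|e|\min(w(e),s_k^p)\ge n_kr_ks_k^p/2 .$$
Multiply by $s_k^{1-p}$, sum over $k$, and use $\sum_k\min(ws_k^{1-p},s_k)\le C_pw^\sigma$.
\end{proof}

\section{Conditional Wasserstein metric and duality}
For a probability measure $\mu$ on $\R^d$ we use the dual form of the conditional metric from \cite{W}:
$$W_p(x,y\|\mu)=\sup\Big\{\phi(y)-\phi(x):\ \phi\in C^1(\R^d),\ \int|\nabla\phi|^q d\mu\le1\Big\}.$$
\begin{tcolorbox}
\begin{problem}\label{P2}
Minimize $H_p(\mu)=\sum_i\pi_iW_p^p(x_i,y_i\|\mu)$ over all probability measures $\mu$. We write $\cR=\cR(\pi)=\inf H_p^\sigma$.
\end{problem}
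\end{tcolorbox}

On $(\R^d)^N$ consider the dual norms $\|a\|=(\sum|a_i|^p)^{1/p}$ and $\|a\|_*=(\sum|a_i|^q)^{1/q}$. A \emph{flux} is a tuple $J=(J_1,\dots,J_N)$ of finite $\R^d$-valued measures such that
$$\int\nabla\phi\cdot dJ_i=\pi_i^\sigma(\phi(y_i)-\phi(x_i))$$
for all $\phi\in C^1$ with bounded gradient. Its variation measure for the norm $\|\cdot\|$ is $\|J\|$, and its mass is $\bM(J)=\|J\|(\R^d)$. A \emph{potential} is a Lipschitz map $u:\R^d\to\R^N$ with $\|\nabla u\|_*\le1$ a.e. Its value is
$$L(u)=\sum_i\pi_i^\sigma(u_i(y_i)-u_i(x_i)).$$
The class of potentials is closed under convex combinations, mollification, uniform limits and precomposition with $1$-Lipschitz maps. The next statement is a vector version of the duality in mass optimization \cite{BB}; compare also \cite{LSW} and, on a fixed graph, \cite{W'}.

\begin{proposition}\label{dual}
$\cR=\min\bM(J)=\max L(u)\le\cG$. Some optimal flux is supported in $\conv X$. If $J$ is an optimal flux with compact support, then $\|J\|/\cR$ solves Problem \ref{P2}. Every solution of Problem \ref{P2} equals $\|J\|/\cR$ for an optimal flux $J$.
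\end{proposition}
\begin{proof}
The maximum $m>0$ of $L$ exists by the Arzel\`a-Ascoli theorem. Mollifying $u$ shows that $m\le\bM(J)$ for every flux. Composing $u\in C^1$ with the projection onto $\conv X$ shows that $L(u)\le m\max_{\conv X}\|\nabla u\|_*$. The Hahn-Banach and Riesz theorems then give a flux of mass $m$ supported in $\conv X$.

Let $J$ be a flux of mass $m$ with compact support. Write $J=mj\mu$, where $\mu=\|J\|/m$ and $\|j\|=1$. H\"older's inequality gives $\pi_iW_p^p(x_i,y_i\|\mu)\le m^p\int|j_i|^pd\mu$, so $H_p(\mu)\le m^p$.

Conversely, let $H_p(\mu)<\infty$. The Hahn-Banach theorem in $L^q(\mu)$ gives fields $v_i$ with $\|v_i\|_{L^p(\mu)}=W_p(x_i,y_i\|\mu)$ such that $J_i=\pi_i^\sigma v_i\mu$ is a flux. Then
$$m\le\bM(J)=\int\Big(\sum\pi_i|v_i|^p\Big)^\sigma d\mu\le H_p(\mu)^\sigma .$$
Thus $\cR=m$. If $\mu$ is optimal then the integrand is constant, that is, $\|J\|=m\mu$.

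Finally, a network defines a flux of mass $G(\Gamma)$: take for $J_i$ the unit tangent measure of $o_i$, multiplied by $\pi_i^\sigma$.
\end{proof}

The conditional metric controls the mass near a terminal at all scales. For $r\in2^\Z$ let
$$D_r=\{z:\ r/(16N)\le\dist(z,X)\le r\}.$$
A point belongs to at most $\log_2(32N)$ of these sets.

\begin{lemma}\label{scales}
If $x,y\in X$ are distinct and $m_r=\mu(B(x,r)\cap D_r)$, then
$$\sum_{r\in2^\Z,\ r\le|x-y|}r^pm_r^{1-p}\le8^p\,W_p^p(x,y\|\mu).$$
\end{lemma}
\begin{proof}
Remove from $(r/2,r)$ the closed intervals of radius $r/(16N)$ centered at the numbers $|x-a|$, $a\in X$. An open set of length at least $r/4$ remains. Choose a continuous $0\le\eta_r\le1$, compactly supported in this set, with integral $r/8$, and put $\phi_r(z)=\int_0^{|z-x|}\eta_r$. Then $\phi_r(y)-\phi_r(x)=r/8$ and $|\nabla\phi_r|\le1$. The gradient of $\phi_r$ is supported in $B(x,r)\cap D_r$, and these supports are disjoint for different $r$.

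If some $m_r$ vanishes then $W_p(x,y\|\mu)=\infty$. Otherwise let $s$ be a finite partial sum of the series, and let $\phi=\sum(r/m_r)^{p-1}\phi_r$ over the same indices. Then $\phi(y)-\phi(x)=s/8$ and $\int|\nabla\phi|^qd\mu\le s$, so $W_p(x,y\|\mu)\ge s^{1/p}/8$.
\end{proof}

\section{Minimizers of the relaxed Gilbert-mailing problem}
Fix a solution $\mu$ of Problem \ref{P2}, a corresponding optimal flux $J$ and an optimal potential $u$. Up to the end of the proof of Theorem \ref{structure} we scale the weights so that $\cR=1$. Then $J=j\mu$, where $j$ is Borel and $\|j\|=1$ everywhere. Put $\Omega=\R^d\setminus X$ and
$$V_i=|j_i|^{p/2-1}j_i,\qquad U_i=|\nabla u_i|^{q/2-1}\nabla u_i,\qquad T=\sum_iV_i\otimes V_i .$$
In the Euclidean norm, $|V|=1$ and $|U|\le1$. Let $S$ be the set of points where all the vectors $j_i$ are parallel. The letter $K$ stands for a compact subset of $\Omega$, and constants may depend on the plan.

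We first show that $V$ has, in an averaged sense, one derivative in $L^2(\mu)$. Inner variations were used in a similar way in \cite{CL} to control jumps in total variation denoising.

\begin{lemma}\label{inner}
$\nabla\cdot(T\mu)=0$ in $\Omega$. Moreover, for all $r>0$,
$$\int_K\omega_r\,d\mu\le C_Kr^2,\qquad\text{where}\quad\omega_r(x)=\frac1{|B(x,r)|}\int_{B(x,r)}|V(x)-U(z)|^2dz .$$
\end{lemma}
\begin{proof}
Let $\chi\in C_c^\infty(\Omega)$, $h\in\R^d$ and $\Phi(x)=x+\chi(x)h$. Put $a_i=D\Phi\,j_i=j_i+(j_i\cdot\nabla\chi)h$. Factoring $|j_i|^p$ out of $|a_i|^p$ we find, uniformly in $x$,
$$\|a\|=1+h\cdot T\nabla\chi+O(|h|^2).$$
Let $u^\eps$ be a mollification of $u$. Since $\Phi$ fixes $X$, we have $\int\langle a,\nabla u^\eps\circ\Phi\rangle d\mu=L(u^\eps\circ\Phi)=L(u^\eps)$. Hence
\begin{equation}\label{defect}
\int\big(\|a\|-\langle a,\nabla u^\eps\circ\Phi\rangle\big)d\mu=h\cdot\int T\nabla\chi\,d\mu+O(|h|^2)+1-L(u^\eps).
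\end{equation}
The integrand on the left is nonnegative, and $L(u^\eps)\to1$. As $h$ is arbitrary, $\int T\nabla\chi\,d\mu=0$.

Now take $\chi=1$ near $K$. Keep only the integral over $K$ in (\ref{defect}), average over $|h|<r$, and let $\eps\to0$. For small $r$ we get
$$\int_K\frac1{|B(x,r)|}\int_{B(x,r)}\big(1-\langle j(x),\nabla u(z)\rangle\big)\,dz\,d\mu(x)\le C_Kr^2 .$$
For the other $r$ the lemma is trivial. Since $1\ge\|j\|^p/p+\|\nabla u\|_*^q/q$, it remains to check that
$$\frac{|\xi|^p}p+\frac{|\zeta|^q}q-\xi\cdot\zeta\ \ge\ c_p\big||\xi|^{p/2-1}\xi-|\zeta|^{q/2-1}\zeta\big|^2\qquad(\xi,\zeta\in\R^d).$$
Let $\alpha=|\xi|^{p/2}$, $\beta=|\zeta|^{q/2}$, and let $\vartheta$ be the angle between $\xi$ and $\zeta$. The left side is
$$\big[\alpha^2/p+\beta^2/q-\alpha^{2/p}\beta^{2/q}\big]+\alpha^{2/p}\beta^{2/q}(1-\cos\vartheta).$$
The bracket is $2$-homogeneous, nonnegative, and vanishes only for $\alpha=\beta$, to exactly second order. So it is at least $c(\alpha-\beta)^2$. The square on the right equals $(\alpha-\beta)^2+2\alpha\beta(1-\cos\vartheta)$, and $\alpha\beta\le2\min(\alpha,\beta)^2+(\alpha-\beta)^2$. The inequality follows.
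\end{proof}

Next we mollify with respect to $\mu$. Let $k(z)=e^{-\sqrt{1+|z|^2}}$. For $0<t\le1$ and bounded Borel $f$ set
$$M_t(x)=\int k\Big(\frac{x-y}t\Big)d\mu(y),\qquad f_t(x)=\frac1{M_t(x)}\int f(y)\,k\Big(\frac{x-y}t\Big)d\mu(y).$$
Fix an index $i$ and write $b=j_i$. For $c>0$ let $S_c=S\cap\{|b|\ge c\}$, and let $f^c$ be a Lipschitz function of $V$ which equals $b/|b|^2$ where $|b|\ge c$. The following estimates are in the spirit of the commutator lemma of DiPerna and Lions \cite{DL}.

\begin{lemma}\label{comm}
There are functions $g_t,\eps_t\ge0$, with $\int_Kg_t^2d\mu\le C_K$ and $\int_K\eps_td\mu\le C_Kt$ for every $K$, such that:
\begin{enumerate}
\item[(a)] $f_t\to f$ in $L^1(\mu)$ as $t\to0$. If $f$ is a Lipschitz function of $V$, then $|\nabla f_t|\le C_fg_t$.
\item[(b)] $|b\cdot\nabla\log M_t|\le C_cg_t+\eps_t$ on $\{|b|\ge c\}$.
\item[(c)] $\int_{K\cap S_c}|(b\cdot\nabla)f^c_t|\,d\mu\to0$ as $t\to0$.
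\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $x$ and $t$ write $E[f]=f_t(x)$; this is an expectation in the variable $y$. Let $Y(y)=(\nabla k/k)((x-y)/t)$, so that $|Y|\le1$. For scalar $f$,
\begin{equation}\label{grad}
t\nabla\log M_t(x)=E[Y],\qquad t\nabla f_t(x)=E[(f-f_t(x))Y].
\end{equation}
Define
$$g_t(x)=\frac1t\big(E|V-V(x)|^2\big)^{1/2},\qquad\eps_t(x)=\frac1t\big(|E[TY]|+|E[b\cdot Y]|\big).$$
On a cube $Q$ of side $t$ we have $M_t\ge c_d\,\mu(Q)$, so $\int_Qd\mu/M_t\le C$. Consequently, for all $y$ and all integers $n\ge0$,
\begin{equation}\label{cover}
\int_{nt\le|x-y|<(n+1)t}k\Big(\frac{x-y}t\Big)\frac{d\mu(x)}{M_t(x)}\le C(n+1)^de^{-n}.
\end{equation}
Thus the maps $f\mapsto f_t$ are uniformly bounded on $L^1(\mu)$, and $\|f_t-f\|_{L^1(\mu)}=O(t)$ if $f$ is Lipschitz in $x$. With (\ref{grad}) this proves (a).

Choose $\delta>0$ such that the closed $\delta$-neighborhood $K'$ of $K$ lies in $\Omega$. If $|x-y|<(n+1)t$, comparison with the mean of $U$ over $B(x,t)$ gives
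$$|V(x)-V(y)|^2\le2\omega_t(x)+2(n+2)^d\omega_{(n+2)t}(y).$$
Use this bound for $y\in K'$, and the bound $4$ for $y\notin K'$. By (\ref{cover}) and Lemma \ref{inner},
$$t^2\int_Kg_t^2d\mu\le Ct^2+Ct^2\sum_{n\ge0}(n+2)^{2d+2}e^{-n}+C\sum_{n\ge\delta/t-1}(n+1)^de^{-n}\le C_Kt^2 .$$
Let $F$ be $b$ or a row of $T$, so that $\nabla\cdot(F\mu)=0$ in $\Omega$. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $K'$. For $x\in K$,
$$\frac{M_t(x)}t|E[F\cdot Y]|=\Big|\int F\cdot\nabla_y\Big[(1-\chi(y))k\Big(\frac{x-y}t\Big)\Big]d\mu(y)\Big|\le\frac Cte^{-\delta/t}.$$
Since $\int_Kd\mu/M_t\le Ct^{-d}$, the bound on $\eps_t$ follows.

The field $b=|V_i|^{2/p-1}V_i$ is a bounded function of $V_i$, smooth away from $0$. So if $|b(x)|\ge c$, then $|b(y)-b(x)|\le C_c|V(y)-V(x)|$ for all $y$. Now (b) follows from
$$t\,b(x)\cdot\nabla\log M_t(x)=E[(b(x)-b)\cdot Y]+E[b\cdot Y].$$

For (c) write $f=f^c$ and $D=T-f\otimes b$. On $S_c$ the matrix $T$ is the orthogonal projection onto $\R b$, so $D=0$ there. Hence for $x\in S_c$ and all $y$,
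$$|D(y)|=|D(y)-D(x)|\le C_c|V(y)-V(x)|\,\psi(y),$$
where $\psi$ is the indicator of $\R^d\setminus S_c$. By (\ref{grad}),
$$t\,(b(x)\cdot\nabla)f_t(x)=E\big[(f-f_t(x))\,\big((b(x)-b)\cdot Y\big)\big]+E[TY]-E[DY]-f_t(x)E[b\cdot Y].$$
The Cauchy-Schwarz inequality gives $|(b\cdot\nabla)f_t|\le C_c(tg_t^2+\eps_t+g_t\psi_t^{1/2})$ on $S_c$. Since $\int_{S_c}\psi_td\mu\to0$ by (a), this proves (c).
\end{proof}

The next lemma is a special case of the dimension estimates of \cite{ADHR}. We derive it from the planar case of \cite[Corollary 1.13]{DR}: \emph{if $\nu$ is a finite measure on $\R^2$, and $b_1\nu$, $b_2\nu$ are vector measures whose divergences are finite measures, then $b_1$ and $b_2$ are linearly dependent almost everywhere for the singular part of $\nu$.}

\begin{lemma}\label{rank}
If $A$ is a Borel set with $\cH^2(A)=0$, then $\mu(A\setminus S)=0$.
\end{lemma}
\begin{proof}
Otherwise there is a point $x\in A\setminus S$ which is a $\mu$-Lebesgue point of $j$ and of $1_A$. Say $j_1(x),j_2(x)$ are independent, and let $\Pi$ be the orthogonal projection onto their span. Let $\chi$ be a smooth, radially nonincreasing bump centered at $x$. Put $\nu=\Pi_\#(\chi\mu)$ and $b_l\nu=\Pi_\#(\chi\,\Pi j_l\,\mu)$ for $l=1,2$. The divergences of $b_l\nu$ are finite measures.

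The set $\Pi(A)$ lies in a Borel set $A'$ of zero area. As the radius of the bump tends to zero, the $\nu$-averages of $|b_l-j_l(x)|$ and of $1-1_{A'}$ tend to zero. So for a small bump, $b_1$ and $b_2$ are independent on a subset of $A'$ of positive $\nu$-measure. This contradicts the quoted result.
\end{proof}

\begin{tcolorbox}
\begin{theorem}\label{structure}
Problem \ref{P2} has a solution, and every solution is of the form
$$\mu=\sum_{e\in\Gamma}s(e)\,\cH^1\lfloor_e\ +\ \mu_0$$
with constants $s(e)>0$, where:
\begin{enumerate}
\item[(i)] $\Gamma$ is a finite, possibly empty, graph whose vertices are terminals. Its edges are straight segments which meet only at common endpoints, and it has no triangles.
\item[(ii)] $\mu_0$ vanishes on every Borel set of Hausdorff dimension less than $2$. If $d=2$, it is absolutely continuous.
\end{enumerate}
\end{theorem}
\end{tcolorbox}
\begin{proof}
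Existence is part of Proposition \ref{dual}.

\emph{Step 1: the set where $\mu$ concentrates.} Let $t_n=2^{-n}$, $\ell_n=\log(M_{t_n}/t_n^2)$ and
$$Z=\{\ell_n\to\infty\}\cup\{\limsup\ell_n/n>0\},\qquad Z'=\{\limsup\ell_n=\infty\}.$$
Note that $\mu(B(x,t))\le CM_t(x)$. So if $x\notin Z$, then $\mu(B(x,r))/r^s\to0$ for every $s<2$, and $\liminf_{r\to0}\mu(B(x,r))/r^2<\infty$. By the density theorems \cite[Theorems 2.12 and 6.9]{Mat}, the restriction $\mu_0$ of $\mu$ to $\R^d\setminus Z$ satisfies (ii).

If $\mu(B(x,r))/r^2$ is bounded in $r$, then so is $M_t(x)/t^2$. Hence $\mu$ has infinite upper $2$-density on $Z'$, and $\cH^2(Z')=0$. Lemma \ref{rank} gives $\mu(Z'\setminus S)=0$.

\emph{Step 2: trajectories.} Fix $i$ and let $b=j_i$. The measure $J_i$ is acyclic: there is no nonzero divergence free measure $C$ with $|J_i|=|C|+|J_i-C|$. Indeed, subtracting $C$ from $J_i$ would strictly decrease $\bM(J)$. Smirnov's theorem \cite{Sm} (see also \cite{PS}) says that an acyclic finite vector measure with divergence $\delta_x-\delta_y$ is an average, without cancellation, of simple rectifiable arcs from $x$ to $y$. So there is a probability $P$ on such arcs $\gamma$ from $x_i$ to $y_i$, parametrized by length, with
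\begin{equation}\label{smirnov}
|b|\,\mu=\pi_i^\sigma\int\cH^1\lfloor_\gamma\,dP(\gamma),\qquad\gamma'=\frac b{|b|}\circ\gamma\quad\text{a.e.}
\end{equation}
Let $K$ run through a countable exhaustion of $\Omega$, and $c$ through $1,\frac12,\frac13,\dots$. Then $P$-a.e.\ $\gamma$ has the following properties for all $K$ and $c$.
\begin{enumerate}
\item[(A)] The numbers $A_n=\int_{\gamma\cap K}(g_{t_n}+\eps_{t_n})\,d\cH^1$ satisfy $\liminf A_n<\infty$ and $A_n/n\to0$.
\item[(B)] On $\gamma^{-1}(\Omega)$ the functions $V\circ\gamma$ and $f^c\circ\gamma$ have locally absolutely continuous representatives, and $(f^c\circ\gamma)'=0$ a.e.\ on $\gamma^{-1}(S_c)$.
\item[(C)] $\gamma(s)\in S$ for a.e.\ $s$ such that $\gamma(s)\in Z'$.
\end{enumerate}
Property (C) follows from Step 1 and (\ref{smirnov}). For (A), the quantities $B_n=\int_{\gamma\cap K}g_{t_n}^2d\cH^1$ have bounded expectations. So almost surely $\liminf B_n<\infty$ and $\sum B_n/n^2<\infty$. Likewise $\sum_n\int_{\gamma\cap K}\eps_{t_n}d\cH^1<\infty$. As $\gamma$ has finite length, (A) follows.

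For (B) let $f$ be $V$ or $f^c$. By Lemma \ref{comm} and (\ref{smirnov}) there is a sequence $t\to0$ along which, for a.e.\ $\gamma$, $f_t\circ\gamma\to f\circ\gamma$ in $L^1$ and $(f^c_t\circ\gamma)'\to0$ in $L^1(\gamma^{-1}(K\cap S_c))$. By Lemma \ref{comm}(a) and Fatou's lemma, $(f_t\circ\gamma)'$ is bounded in $L^2(\gamma^{-1}(K))$ along a further subsequence, which depends on $\gamma$. Taking weak limits on intervals contained in $\gamma^{-1}(K)$ gives (B).

\emph{Step 3: trajectories which meet $Z$ are straight.} Take such a $\gamma$ and a component $I$ of $\gamma^{-1}(\Omega)$. We call $\gamma(I)$ a \emph{leg}; it joins two terminals. Suppose it meets $Z$ in a set of positive length. By (B), $b\circ\gamma$ has a continuous representative $\beta$ on $I$, and $\beta\ne0$ a.e.\ by (\ref{smirnov}). So some component $I'$ of $\{\beta\ne0\}$ contains a time $s_0$ with $\gamma(s_0)\in Z$.

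Let $s\in I'$. Between $s_0$ and $s$ we have $|\beta|\ge c$ and $\gamma\in K$ for suitable $c$ and $K$. Lemma \ref{comm}(b) then gives
$$|\ell_n(\gamma(s))-\ell_n(\gamma(s_0))|\le C_cA_n .$$
By (A) and the definition of $Z$, it follows that $\gamma(s)\in Z'$. By (C), $\gamma(s)\in S$ for a.e.\ $s\in I'$. By (B), $\beta/|\beta|^2$ is constant on $I'$. Thus $\beta$ is a nonzero constant on $I'$, and continuity forces $I'=I$. Since $\gamma'=\beta/|\beta|$, the leg is a straight segment.

Call a segment \emph{elementary} if it joins two terminals and contains no other terminal. Two such segments share at most one point. Let $\Sigma$ be their union. By Step 1, $\mu(\Sigma\setminus Z)=0$. So for a.e.\ $\gamma$, each leg either is an elementary segment or meets $Z\cup\Sigma$ in a set of zero length. By (\ref{smirnov}), $J_i\lfloor_Z$ is a sum of constant multiples of the unit tangent measures of elementary segments. This holds for every $i$, so $\mu\lfloor_Z=\sum s(e)\cH^1\lfloor_e$. Let $\Gamma$ consist of the segments with $s(e)>0$. On an edge with direction $\tau$ we have $j_i=\theta_i\tau$ a.e., with constants $\theta_i$ such that $\sum|\theta_i|^p=1$.

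\emph{Step 4: no crossings and no triangles.} Suppose two edges meet at $z\notin X$. They are not parallel, so $V$ takes different constant values on them. Hence $\omega_r(x')+\omega_r(x'')\ge c>0$ for a.e.\ $x'$ on the first edge and $x''$ on the second, both in $B(z,r/2)$. This gives $\int_{B(z,r)}\omega_rd\mu\ge c'r$ for small $r$, contrary to Lemma \ref{inner}.

Lemma \ref{inner} also implies that the mean of $\nabla u_i$ over $B(x,r)$ tends to $|j_i|^{p-2}j_i$ in $L^1(\mu\lfloor_K)$ as $r\to0$. Therefore $u$ is affine on each edge, with
\begin{equation}\label{slope}
\partial_\tau u_i=|\theta_i|^{p-2}\theta_i,\qquad\sum_i|\partial_\tau u_i|^q=1 .
\end{equation}
Suppose three edges form a triangle, and let $\Lambda$ be the affine map on its plane which agrees with $u$ on the three sides. The map $u$ is $1$-Lipschitz into $\ell^q$. By (\ref{slope}) it preserves the distance between the endpoints of any chord parallel to a side. Since $\ell^q$ is strictly convex, $u=\Lambda$ on such chords, hence on the whole triangle. The restriction of a potential to a plane is a potential, so
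$$\sum_i|\nabla\Lambda_i|^q\le1=\sum_i|\nabla\Lambda_i\cdot\tau|^q$$
for each of the three directions $\tau$. Each $\nabla\Lambda_i$ is then parallel to all three sides, hence zero. This contradicts (\ref{slope}).
\end{proof}

We can now complete the tree criterion of \cite{W} by its converse. By a \emph{forest} we mean a finite union of rectifiable arcs which contains no simple closed curve.

\begin{tcolorbox}
\begin{theorem}\label{exact}
$\cR=\cG$ if and only if some solution of Problem \ref{P2} is supported in a forest. The support of any such solution solves Problem \ref{P1}, and all its vertices are terminals.
\end{theorem}
\end{tcolorbox}
\begin{proof}
If a solution is supported in a forest, then $\mu_0=0$ and $\Gamma$ has no cycles. The only unit flow from $x_i$ to $y_i$ on $\Gamma$ is the one along the unique path. So $J$ is the flux of the network $\Gamma$, and $\cR=G(\Gamma)\ge\cG\ge\cR$.

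Conversely, let $\cR=\cG$ and take a minimizing sequence of networks. Their orbits have bounded lengths. Parametrized with constant speed on $[0,1]$, they converge uniformly along a subsequence to Lipschitz curves. The fluxes converge weakly to a flux $J$, which is optimal by lower semicontinuity. Each $\pi_i^{-\sigma}J_i$ is the tangent measure of a Lipschitz curve, so it has integer multiplicities.

Apply Theorem \ref{structure} to $\|J\|/\cR$. We get $\mu_0=0$, and $\pi_i^{-\sigma}J_i$ is an acyclic integer unit flow on $\Gamma$, that is, a simple path $o_i$. By (\ref{slope}), $u_i$ is strictly increasing along $o_i$ and constant on each of the other edges. Suppose an edge $e$ lies on a cycle, and choose $i$ with $e\in o_i$. On the rest of the cycle $u_i$ must take all values between its values at the two ends of $e$. But it takes only finitely many of those values outside $e$. So $\Gamma$ is a forest.
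\end{proof}

\begin{remark}
The tree criterion can therefore never produce a network with a branch point outside $X$. If all optimal networks have such a point, then $\cR<\cG$.
\end{remark}

\begin{tcolorbox}
\begin{theorem}\label{examples}
\begin{enumerate}
\item[(i)] For every $p$ and $d\ge2$ there is a plan with one source and two targets such that $\mu_0\ne0$ for every solution of Problem \ref{P2}. In particular, no solution is supported in a finite graph.
\item[(ii)] For $p\ge5$ and $d\ge6$ there is a plan with four pairs for which Problem \ref{P2} has more than one solution.
\end{enumerate}
\end{theorem}
\end{tcolorbox}
\begin{proof}
All weights are equal to $1$.

(i) Take the source $(-h,0)$ and the targets $(0,\pm1)$ in a plane, with $h=2/(2-2^\sigma)$. If $\mu_0=0$, then $\Gamma$ consists of two sides of this triangle. So $\cR$ is $2\sqrt{h^2+1}$ or $2^\sigma\sqrt{h^2+1}+2$. The network which branches at the origin costs $2^\sigma h+2=2h$. This is smaller than both numbers, contrary to $\cR\le\cG$.

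(ii) It suffices to take $d=6$, since potentials extend to higher dimensions by orthogonal projection. Identify $\R^6$ with $H\times H$, where $H=\{z\in\R^4:\sum z_k=0\}$, and write its points as $(z,z')$. For $k=1,\dots,4$ let
$$v_k=\sqrt2\,\big(e_k-\tfrac14(1,1,1,1)\big),\qquad a_k=(v_k,0),\qquad b_k=(0,v_k).$$
Then $|v_k-v_l|=2$ for $k\ne l$, and $|a_k-b_l|=\sqrt3$ for all $k,l$. The pairs are $(a_2,a_1)$, $(a_4,a_3)$, $(b_2,b_1)$ and $(b_4,b_3)$.

For $\alpha,\beta\in\{1,2\}$ consider the subplan formed by the $\alpha$-th $a$-pair and the $\beta$-th $b$-pair. Let $\Delta_{\alpha\beta}$ be the convex hull of its four terminals. The four subplans are congruent, so they have the same relaxed value $m$. Sending half of each pair through each end of the other pair gives
$$m\le4\sqrt3\cdot2^{\sigma-1}<4\qquad(p\ge5).$$
By Proposition \ref{dual}, the full plan has a flux of mass at most $2m$ supported in $\Delta_{11}\cup\Delta_{22}$, and another one supported in $\Delta_{12}\cup\Delta_{21}$.

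We claim that $\cR\ge2m$. Let $(\bar u_1,\bar u_2)$ be an optimal potential for the subplan $(a_2,a_1),(b_2,b_1)$. By averaging we may assume that $\bar u_1$ is odd and $\bar u_2$ is even under the exchange $z_1\leftrightarrow z_2$, and the other way round under $z_1'\leftrightarrow z_2'$. Then
$$\bar u_1=0\ \text{ on }\{z_1=z_2\},\qquad\bar u_2=0\ \text{ on }\{z_1'=z_2'\},\qquad m=2\bar u_1(a_1)+2\bar u_2(b_1).$$
Let $F$ sort the coordinates of $z$, and those of $z'$, in decreasing order. This map is $1$-Lipschitz, $F(a_k)=a_1$ and $F(b_k)=b_1$. Let $\varphi_k$ equal $\bar u_1\circ F$ where $z_k=\max_lz_l$, and $0$ elsewhere. It is Lipschitz, because $\bar u_1\circ F$ vanishes wherever the maximum is attained twice. Define $\psi_k$ in the same way from $\bar u_2$ and $z'$. Near almost every point, at most one $\varphi_k$ and at most one $\psi_l$ are not identically zero. Since $\bar u\circ F$ is a potential, so is
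$$u=(\varphi_1-\varphi_2,\ \varphi_3-\varphi_4,\ \psi_1-\psi_2,\ \psi_3-\psi_4).$$
Its value is $4\bar u_1(a_1)+4\bar u_2(b_1)=2m$, which proves the claim.

Thus both fluxes are optimal, and each gives a solution of Problem \ref{P2}. Up to a factor, the only linear relation among the $v_k$ is $\sum v_k=0$. Hence $\Delta_{11}\cup\Delta_{22}$ meets $\Delta_{12}\cup\Delta_{21}$ only in the four disjoint segments which join the ends of the pairs. A flux supported there has mass $8>2m$. So the two solutions are different.
\end{proof}

\begin{remark}
In example (i) some solution is supported in a plane triangle. So the number $2$ in Theorem \ref{structure}(ii) is optimal in every dimension. We do not know whether uniqueness can fail in the plane, or for $p=2$.
\end{remark}

\section{Construction of a network from the relaxed problem}
Although a solution of Problem \ref{P2} may be diffuse, it always leads to a good network. The construction below is a mailing version of the dyadic networks of Xia \cite{Xia}. The first lower bound is modelled on the irrigation of Lebesgue measure at the critical exponent (see \cite{BCM}). The second uses flat nested diamonds, an idea from the lower bounds for online Steiner trees \cite{IW,AlAz}.

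\begin{tcolorbox}
\begin{theorem}\label{gap}
\begin{enumerate}
\item[(i)] For every plan with $N$ pairs and every probability measure $\mu$ there is a network with $G(\Gamma)\le C_d(\log2N)^{1-\sigma}H_p(\mu)^\sigma$. Hence
$$\cR\le\cG\le C_d(\log2N)^{1-\sigma}\,\cR .$$
\item[(ii)] For every large $N$ there is a plan with at most $N$ pairs, contained in a plane, such that
$$\frac\cG\cR\ge c_p(\log N)^{1-\sigma}\ \text{ if }p\le2,\qquad\frac\cG\cR\ge c_p\Big(\frac{\log N}{\log\log N}\Big)^{1-\sigma}\ \text{ if }p>2 .$$
\end{enumerate}
\end{theorem}
\end{tcolorbox}
\begin{proof}
(i) We may assume $H_p(\mu)<\infty$. Let $r_i$ be the largest number in $2^\Z$ with $r_i\le|x_i-y_i|$, and fix a small $\rho\in2^\Z$ with $\rho\le\min r_i$. The $i$-th route starts at $x_i$ and visits the centers of the half-open dyadic cubes of sides $\rho,2\rho,\dots,r_i$ which contain $x_i$. It then visits the centers of the cubes of sides $r_i,\dots,2\rho,\rho$ which contain $y_i$, and ends at $y_i$. For a dyadic cube $Q$ of side $r=r_Q\ge\rho$ put
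$$w(Q)=\sum_{i:\,r_i\ge r}\pi_i\big(1_Q(x_i)+1_Q(y_i)\big),\qquad m(Q)=\mu(3Q\cap D_r).$$
Assign each segment used between two centers to the smaller of its two cubes, or to either one if they have the same size. A cube $Q$ receives at most $C_d$ segments, each of length at most $C_dr_Q$ and load at most $w(Q)$. By Remark \ref{merge} we obtain a network with
$$G(\Gamma)\le C_d\sum_Qr_Qw(Q)^\sigma+\sqrt d\,\rho\sum_i\pi_i^\sigma,$$
where $Q$ runs over the cubes with $w(Q)>0$. If $x\in Q$ then $B(x,r_Q)\subset3Q$. So Lemma \ref{scales} and the overlap bound for the sets $D_r$ give
$$\sum_Qr_Q^pw(Q)m(Q)^{1-p}\le2\cdot8^pH_p(\mu),\qquad\sum_Qm(Q)\le3^d\log_2(32N).$$
By H\"older's inequality,
$$\sum_Qr_Qw(Q)^\sigma\le16\,\big(3^d\log_2(32N)\big)^{1-\sigma}H_p(\mu)^\sigma .$$
Since $H_p(\mu)\ge\cR^p>0$, the claim follows for small $\rho$.

(ii) For each integer $K\ge2$ we construct a plan with $\cG\ge c_pK$ and $\cR\le C_pK^\sigma$. The logarithm of its number of pairs will be $O(K)$ if $p\le2$, and $O(K\log K)$ if $p>2$. This proves (ii).

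\emph{The case $p\le2$.} Let $n=2^{K+2}$, and define $\lambda_1,\dots,\lambda_K\ge0$ by $\sum_{l=k}^K\lambda_l=2^{k(p-2)}$. For each $x\in\{0,\dots,n-1\}^2$ and each $k$ with $\lambda_k>0$, take the pair $(x,\,x+2^{k+1}e_1)$ with weight $\lambda_k$. There are at most $Kn^2$ pairs.

Let $r_k=2^k$, and consider the $n_k=n^24^{-k-1}$ balls of radius $r_k$ centered at the centers of the dyadic squares of side $2r_k$ in $[0,n]^2$. Each concentric ball of half the radius contains at least $c4^k$ sources. Their pairs of levels $l\ge k$ end outside the ball, and have total weight at least $c2^{kp}$. Lemma \ref{balls} gives $\cG\ge c_pKn^2$.

To bound $\cR$, spread the pair $(x_i,y_i)$ uniformly over the two-segment paths whose corner lies on the perpendicular bisector, within distance $|x_i-y_i|/2$ of the midpoint. The density of $J_i$ at a point $z$ of the plane is at most $C\pi_i^\sigma/|z-a|$, where $a$ is the nearer end. It vanishes if $|z-a|>|x_i-y_i|$. Hence
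\begin{align*}
\sum_i|J_i(z)|^p&\le C\sum_{a\in\Z^2}|z-a|^{-p}\sum_{k:\,2^{k+1}\ge|z-a|}\lambda_k\\
&\le C\sum_{a\in\Z^2,\ |z-a|\le n}\frac{(1+|z-a|)^{p-2}}{|z-a|^p}\ \le\ C\big(\dist(z,\Z^2)^{-p}+K\big).
\end{align*}
The flux is supported in a square of side $Cn$, and $\dist(z,\Z^2)^{-1}$ is locally integrable and periodic. So $\cR\le C_pK^\sigma n^2$. Dilating the plan by the factor $n^{-2}$ gives the required bounds.

\emph{The case $p>2$.} Let $h_k=(16K^2)^{-k}$. For a word $\omega\in\{0,1\}^k$, $1\le k\le K$, define the $1$-Lipschitz function
$$f_\omega(t)=\frac1K\sum_{l=1}^k\omega_l\dist(t,h_{l-1}\Z),\qquad0\le t\le1 .$$
For each such word and each $t\in h_k\Z\cap[0,1)$, take the pair
$$\big((t,f_\omega(t)),\ (t+h_k,f_\omega(t+h_k))\big)\quad\text{with weight }2^{-kp}.$$
There are at most $2(32K^2)^K$ pairs. Repeated pairs, if any, can be merged at the end; this changes neither $H_p$ nor the hypothesis of Lemma \ref{balls}.

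If $\bar\omega\in\{0,1\}^K$ extends $\omega\in\{0,1\}^k$, then $f_{\bar\omega}=f_\omega$ on $h_k\Z$. Route each pair of $\omega$ along the graphs of the $2^{K-k}$ extensions of $\omega$, with flux $2^{-K}$ on each. The total is $2^{-k}=\pi_i^\sigma$, as required. Each of the $2^K$ graphs has length at most $\sqrt2$, and at almost every point it carries one pair of each level. By the triangle inequality, $\cR\le\sqrt2\,K^\sigma$.

Fix $k$, and call $t\in h_k\Z\cap[0,1)$ \emph{good} if $\dist(t,h_{l-1}\Z)\ge2Kh_l$ for all $l\le k$. Each $l$ excludes a fraction at most $4Kh_l/h_{l-1}=1/(4K)$ of the points, so at least three quarters of them are good. If $t$ is good and $\omega,\omega'\in\{0,1\}^k$ first differ at position $l$, then
$$|f_\omega(t)-f_{\omega'}(t)|\ge\frac1K\Big(2Kh_l-\sum_{m>l}\frac{h_{m-1}}2\Big)\ge h_l\ge h_k .$$
Thus level $k$ has at least $\frac34\,2^k/h_k$ sources at mutual distances at least $h_k$. Each is an end of a pair of length at least $h_k$ and weight $2^{-kp}$. Lemma \ref{balls}, with $r_k=h_k/2$ and $s_k=2^{-k}$, gives $\cG\ge c_pK$.
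\end{proof}

\begin{remark}
The largest value of $\cG/\cR$ over plans with at most $N$ pairs is therefore $(\log N)^{1-\sigma+o(1)}$ for every $p$ and every $d\ge2$. For $p>2$ we do not know whether the factor $\log\log N$ is needed. The lower bounds hold a fortiori if only trees are admitted in Problem \ref{P1}. The network in (i) may contain cycles.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AlAz} N. Alon and Y. Azar, On-line Steiner trees in the Euclidean plane, Discrete Comput. Geom. 10 (1993).
\bibitem{ADHR} A. Arroyo-Rabasa, G. De Philippis, J. Hirsch and F. Rindler, Dimensional estimates and rectifiability for measures satisfying linear PDE constraints, Geom. Funct. Anal. 29 (2019).
\bibitem{AA} B. Awerbuch and Y. Azar, Buy-at-bulk network design, Proc. FOCS (1997).
\bibitem{BCM} M. Bernot, V. Caselles and J.-M. Morel, \emph{Optimal Transportation Networks}, Lecture Notes in Math. 1955, Springer, 2009.
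\bibitem{BOO} M. Bonafini, G. Orlandi and \'E. Oudet, Variational approximation of functionals defined on 1-dimensional connected sets: the planar case, SIAM J. Math. Anal. 50 (2018).
\bibitem{BO} M. Bonafini and \'E. Oudet, A convex approach to the Gilbert-Steiner problem, arXiv:1810.05417.
\bibitem{BB} G. Bouchitt\'e and G. Buttazzo, Characterization of optimal shapes and masses through Monge-Kantorovich equation, J. Eur. Math. Soc. 3 (2001).
\bibitem{CL} A. Chambolle and M. \L asica, Inclusion and estimates for the jumps of minimizers in variational denoising, arXiv preprint (2023).
\bibitem{DR} G. De Philippis and F. Rindler, On the structure of $\mathcal A$-free measures and applications, Ann. of Math. 184 (2016); arXiv:1601.06543.
\bibitem{DL} R. J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, Invent. Math. 98 (1989).
\bibitem{FRT} J. Fakcharoenphol, S. Rao and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, Proc. STOC (2003).
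\bibitem{Gil} E. N. Gilbert, Minimum cost communication networks, Bell System Tech. J. 46 (1967).
\bibitem{GP} A. Goel and I. Post, One tree suffices: a simultaneous $O(1)$-approximation for single-sink buy-at-bulk, arXiv:1004.2291.
\bibitem{IW} M. Imase and B. M. Waxman, Dynamic Steiner tree problem, SIAM J. Discrete Math. 4 (1991).
\bibitem{LSW} J. Lohmann, B. Schmitzer and B. Wirth, Formulas for the $h$-mass on 1-currents with coefficients in $\R^m$, arXiv:2407.10158.
\bibitem{MM} A. Marchese and A. Massaccesi, An optimal irrigation network with infinitely many branching points, ESAIM Control Optim. Calc. Var. 22 (2016).
\bibitem{MMT} A. Marchese, A. Massaccesi and R. Tione, A multi-material transport problem and its convex relaxation via rectifiable $G$-currents, arXiv:1712.08942.
\bibitem{Mat} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.
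\bibitem{PS} E. Paolini and E. Stepanov, Decomposition of acyclic normal currents in a metric space, J. Funct. Anal. 263 (2012).
\bibitem{Sm} S. K. Smirnov, Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows, St. Petersburg Math. J. 5 (1994).
\bibitem{W} G. Wolansky, Is the mailing Gilbert-Steiner problem convex?, arXiv:1901.10924 (2019).
\bibitem{W'} G. Wolansky, From optimal transport to optimal networks, revised version of arXiv:1901.10924.
\bibitem{Xia} Q. Xia, Optimal paths related to transport problems, Commun. Contemp. Math. 5 (2003).
\end{thebibliography}
\end{document}
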